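# Exact Limits on Distinguishing a Network from a Single Edge by Propagation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the propagation time between two vertices reveals about their connection when edge delays are independent with a common law $F$. Ji, Tang, Tay and Chong proved that if $F$ has a density and unbounded support, this time never has law $F$ unless a single edge is the only route. We determine exactly how far apart the two laws must be. For non-adjacent vertices in any graph, the infimum over such $F$ of the total variation distance is $\max_p(p-h(p))$, where $h$ is the two-terminal reliability polynomial. We also find the exact constant for every sample size. In graphs of maximum degree $\Delta$ the gap is at least $(3-2\sqrt2)/\Delta$, and this constant is best possible. We then drop all assumptions on $F$ and classify the cases of equality, which include an integer-valued law that is unique up to scale. Finally, we show that different laws are always separated by some moment when the mean is finite. No fixed number of moments works for all delay laws, although two suffice for the standard diffusion models.

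**Index Terms.** Network topology inference, information cascades, first-passage percolation, network reliability, moments.

## I. Introduction

Rumors, infections and failures spread along networks whose links are often hidden. The times at which vertices are reached are easier to record, and a large literature uses them to infer the links. Most guarantees assume a parametric family for the delay along an edge [2], [4], [5], while kernel methods estimate the delay law from data [3]. These methods use the timestamps of many vertices in each cascade.

In this paper, we consider the information carried by one pair of vertices. Let $F$ be the law of an edge delay and $F_{u,v}$ the law of the propagation time from $u$ to $v$. Ji, Tang, Tay and Chong [1] base their treatment of general graphs on the following result, which they call their main theorem.

> **[1, Theorem 2].** Suppose that $F$ has a density, a finite mean and unbounded support. If some simple path from $u$ to $v$ has an interior vertex, then $F_{u,v}\ne F$.

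They use it to motivate the comparison of moments, setting aside distinct laws with identical moments. The theorem does not say how different the two laws are, which hypotheses are needed, or how many moments must be compared. We know of no later work that answers these questions.

The same model is studied as first-passage percolation. Khristoforov, Kleptsyn and Triestino [7] solve a version of the equation $F_{u,v}=F$ that includes a random multiplicative factor with a non-atomic law. They too relate the equation to percolation and treat bridges and shortcuts separately. For recent work on the percolation recursion, which goes back to Moore and Shannon [6], see [8]. Kesten [9] and Aldous [10] bound the variance of a passage time by a multiple of its mean, and we adapt this idea in Proposition 2.

Our main contributions are as follows.

1. For every graph and every non-adjacent pair, we compute the smallest possible distance between $F_{u,v}$ and $F$, for any number of samples (Theorem 1). The lower bound is a short percolation comparison. The main step is a construction that realizes prescribed relations between $F_{u,v}$ and $F$. Sharp bounds in terms of the maximum degree follow.
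2. We find all solutions of $F_{u,v}=F$, with no assumption on $F$ (Theorem 2). This contains [1, Theorem 2].
3. We show that the moment exception in [1] never occurs, and we determine the graphs on which finitely many moments can fail (Theorem 3).

Section II sets up the model. Sections III, IV and V treat these three questions in turn, and Section VI concludes. Proofs are collected in the appendices.

## II. Graph Model

Let $G=(V,E)$ be a finite connected simple graph, and let $u\ne v$ be vertices at graph distance $d$. A *path* always means a simple path from $u$ to $v$. The edges carry independent delays $\tau_e$ with a common law $F$ on $[0,\infty)$, and $\tau$ denotes a generic delay. We identify laws with their distribution functions. The propagation time is
$$X=\min_P\sum_{e\in P}\tau_e,$$
where $P$ ranges over paths, and its law is $F_{u,v}$. In auxiliary constructions we allow delays equal to $\infty$. We call $F$ *regular* if it has a density, a finite mean and unbounded support, as in [1].

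**Definition 1.** The pair $u,v$ is *adjacent* if $d=1$. It is *bridged* if $d\ge2$ and some edge lies on every path. It is *doubly connected* if $d\ge2$ and no edge lies on every path.

If no edge lies on every path, Menger's theorem gives two edge-disjoint paths.

**Definition 2.** The *reliability polynomial* $h(p)$ is the probability that some path is open when edges are open independently with probability $p$.

For a bridged pair, $h(p)<p$ on $(0,1)$. For a doubly connected pair we use the theorem of Moore and Shannon [6]: $h$ has a unique fixed point $p_c$ in $(0,1)$, with $h(p)<p$ on $(0,p_c)$, $h(p)>p$ on $(p_c,1)$, and $h'(p_c)>1$.

If $X\le t$, then every edge of an optimal path has delay at most $t$. This gives the standard bound
$$F_{u,v}(t)\le h(F(t)),\tag{1}$$
a special case of which underlies the proof in [1].

## III. The Distance from a Single Edge

### A. The exact gap

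Suppose that $d\ge2$, and let $\underline h$ be the greatest convex minorant of $h$ on $[0,1]$. Since $p^d\le\underline h(p)\le h(p)$, it is a strictly increasing, absolutely continuous distribution function on $[0,1]$. Let $U$ be the uniform law on $[0,1]$, and define
$$\gamma=\max_{0\le p\le1}\,(p-h(p)),\qquad \gamma_N=d_{\rm TV}\big(\underline h^{\otimes N},U^{\otimes N}\big).$$
These numbers depend only on $(G,u,v)$. Since $h(p)=O(p^2)$, we have $\gamma>0$.

**Theorem 1.** Suppose that $u$ and $v$ are not adjacent in $G$.

(a) Let $F$ be continuous, and let $F'_{u,v}$ be the propagation law in any graph in which $u$ and $v$ are adjacent. (A single edge gives $F'_{u,v}=F$.) Then, for every $N\geq1$,
$$\sup_t\big(F'_{u,v}(t)-F_{u,v}(t)\big)\ge\gamma,\qquad d_{\rm TV}\big(F_{u,v}^{\otimes N},(F'_{u,v})^{\otimes N}\big)\ge\gamma_N .$$

(b) Let $0<\eta<1$. Suppose that $\psi$ vanishes on $[0,\eta]$, maps $[\eta,1]$ increasingly and bijectively onto $[0,1]$ with an absolutely continuous inverse, and satisfies $\psi<h$ on $(0,1)$. Then there is a law $F$, with a density and unbounded support, such that
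$$F_{u,v}(t)=\psi(F(t))\quad\text{for all }t.$$

(c) The bounds in (a) are optimal for every graph. With infima taken over regular laws,
$$\inf_F\,\sup_t|F_{u,v}(t)-F(t)|=\inf_F d_{\rm TV}(F_{u,v},F)=\gamma,\qquad \inf_F d_{\rm TV}\big(F_{u,v}^{\otimes N},F^{\otimes N}\big)=\gamma_N.$$

*Proof.* See Appendix A.

The best test between two laws has error probabilities summing to one minus their total variation distance. Thus $1-\gamma_N$ is the exact worst-case error sum for deciding between $G$ and a single edge from $N$ propagation times, when $F$ is known. The pair $(U,\underline h)$ acts as a least favorable pair in the sense of Huber and Strassen [12].

**Example 1.** For the ends of a path of length two, $h(p)=p^2$ and $\gamma=1/4$. For opposite vertices of a 4-cycle, $h(p)=2p^2-p^4$ and $\gamma\approx0.13$.

### B. Discussion and implications

Counting paths gives bounds that depend only on the degree. It also separates any two graph distances. Write $F^{*k}$ for the law of a sum of $k$ independent delays.

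**Proposition 1.** Let $G$ have maximum degree at most $\Delta$, let $F$ be continuous, and let $k\ge1$. Put $\theta=(4\Delta^k)^{-k}$ and choose $t$ with $F^{*k}(t)=\theta$. If $d\le k$, then $F_{u,v}(t)\ge\theta$. If $d>k$, then $F_{u,v}(t)\le\theta/3$. Moreover,
$$d=\min\{k\geq1:\ F_{u,v}\ge F^{*k}\text{ everywhere}\}.$$

Hence two pairs at different distances, even in different graphs, never have the same propagation law under a common continuous $F$. For $k=1$, the dependence on $\Delta$ is optimal.

**Corollary 1.** Consider graphs of maximum degree at most $\Delta$.

(a) Every non-adjacent pair has $\gamma\ge(3-2\sqrt2)/\Delta$. For the complete graph $K_{\Delta+1}$ with the edge $uv$ deleted, $\Delta\gamma\to3-2\sqrt2$ as $\Delta\to\infty$.

(b) For any known continuous $F$, adjacency can be decided with error probability at most $\epsilon$ from $\lceil72\Delta\log(1/\epsilon)\rceil$ independent copies of $X$. For all large $\Delta$, there is a regular $F$ for which every such test needs at least $5\Delta\log(1/(2\epsilon))$ copies.

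*Proof.* See Appendix B for both results.

The lower bound concerns observations of the single pair. Other timestamps can carry more information; for example, the first vertex reached is always a neighbor of the source [4].

## IV. Arbitrary Delay Laws

We now allow atoms and bounded support. The point mass at zero always satisfies $F_{u,v}=F$, and so does every law if the edge $uv$ is the only path. We exclude these two trivial cases.

**Theorem 2.** Let $F$ be any law on $[0,\infty)$ other than the point mass at zero.

(a) Suppose that the pair is adjacent, and is at distance $\ell<\infty$ once the edge $uv$ is deleted. Then $F_{u,v}=F$ if and only if $F$ is supported in $[a,\ell a]$ for some $a>0$.

(b) If the pair is bridged, then $F_{u,v}\ne F$.

(c) If the pair is doubly connected, there is a law $\nu$ on $\{0,1,2,\dots\}$ such that $F_{u,v}=F$ if and only if $F$ is a positive rescaling of $\nu$. The law $\nu$ has mass $p_c$ at zero, positive mass at every positive integer, and finite moments of all orders.

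*Proof.* See Appendix C.

None of these solutions is regular, so [1, Theorem 2] follows. Part (a) also explains why Theorem 1 assumes non-adjacency. For an adjacent pair, regular laws close to the uniform law on $[1,2]$ make the gap arbitrarily small.

**Example 2.** For opposite vertices of a 4-cycle, the recursion in Appendix C gives $\nu(\{0\})=(\sqrt5-1)/2$ and $\nu(\{1\})=(5-\sqrt5)/8$. With delays drawn from $\nu$, the propagation time across the cycle has exactly the law of one edge delay.

## V. Moment Information

Distinct heavy-tailed laws can share all their moments. The next theorem shows that this cannot happen to $F$ and $F_{u,v}$. On the other hand, perturbing $\nu$ produces regular laws for which arbitrarily many moments agree.

**Theorem 3.** Suppose that some path has an interior vertex.

(a) If $F$ has a finite mean and $\mathbb EX^k=\mathbb E\tau^k$ in $[0,\infty]$ for every integer $k\ge1$, then $F_{u,v}=F$. In particular, for every regular $F$ some moment differs.

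(b) If the pair is adjacent or bridged, then $\mathbb EX\ne\mathbb E\tau$ for every regular $F$.

(c) If the pair is doubly connected, then for every $K$ there is a regular $F$ with
$$\mathbb EX^k=\mathbb E\tau^k<\infty\qquad(k=1,\dots,K).$$
Its density can be taken positive on $(0,\infty)$.

Thus no fixed number of moments can replace the full law in [1, Theorem 2], even on a 4-cycle. The graph inference algorithm of [1] uses two moments. For the usual models, two are enough to tell $F_{u,v}$ from $F$.

**Proposition 2.** Suppose that some path has an interior vertex, and that one of the following holds:

(i) $F$ has finite variance and, for some $a\ge0$, has a density that vanishes below $a$, is positive above $a$, and has nonincreasing hazard rate there;

(ii) $F$ is a gamma law;

(iii) $F$ is a Weibull law.

Then $X$ and $\tau$ differ in mean or in variance.

*Proof.* See Appendix D for both results.

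This covers the exponential, Rayleigh and finite-variance power-law models of [2].

## VI. Conclusion

The reliability polynomial determines exactly how well a network can imitate a single edge. For continuous delays and non-adjacent vertices there is always a positive gap, whose worst-case value at degree $\Delta$ is $(3-2\sqrt2+o(1))/\Delta$. With atoms, every doubly connected pair admits a perfect imitation, which is unique up to scale and obstructs every test based on a fixed number of moments. We have not determined the optimal gap between distances $k$ and $k+1$ for $k\ge2$, where Proposition 1 gives only a lower bound.

## Appendix A. Proof of Theorem 1

**(a)** Let $X'$ be the propagation time in the second graph. Since $X'\le\tau_{uv}$, we have $F'_{u,v}\ge F$. A continuous $F$ takes every value in $(0,1)$, so (1) gives the first inequality.

Let $\lambda$ be a nondecreasing version of the density of $\underline h$. Let $W\sim\underline h$ and $W'\sim U$. The variables $F(\tau_e)$ are independent and uniform. If $F(X)\le p$, then $F(\tau_e)\le p$ along an optimal path. Hence $\mathbb P(F(X)\le p)\le h(p)$.

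Fix $c$ such that $\{w:\lambda(w)>c\}$ is nonempty. This set is an interval with endpoints $p$ and $1$. Either $p\in\{0,1\}$, or $\underline h$ is not affine on any neighborhood of $p$. A greatest convex minorant is locally affine wherever it lies strictly below the function, so in both cases $\underline h(p)=h(p)$. Therefore
$$\mathbb P\big(\lambda(F(X))>c\big)\ge1-h(p)=1-\underline h(p)=\mathbb P(\lambda(W)>c).$$
Thus $\lambda(F(X))$ stochastically dominates $\lambda(W)$. Also, $\lambda(F(X'))\le\lambda(F(\tau_{uv}))$, and the latter has the law of $\lambda(W')$. Taking $N$ independent copies gives
$$\mathbb P\Big(\prod_i\lambda(F(X_i))>1\Big)-\mathbb P\Big(\prod_i\lambda(F(X_i'))>1\Big)\ \ge\ \mathbb P\Big(\prod_i\lambda(W_i)>1\Big)-\mathbb P\Big(\prod_i\lambda(W_i')>1\Big).$$
The right side equals $\gamma_N$, because the product is the likelihood ratio of $\underline h^{\otimes N}$ to $U^{\otimes N}$.

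**(b)** We construct $F$ forward in time. Suppose that all delays are at least $1$. Every path has at least two edges, so a path of total delay at most $t$ uses only edges of delay at most $t-1$. Consequently:

> $(\ast)$ The restriction of the delay law to $[0,k]$ determines the law of $X$ on $[0,k+1]$.

Let $\chi:[0,1]\to[\eta,1]$ be the inverse of $\psi$. Set $F=0$ on $[0,1]$ and $F(t)=\eta(t-1)$ on $[1,2]$.

Suppose that $F$ has been defined on $[0,k]$, for an integer $k\ge2$, as a nondecreasing absolutely continuous function with values in $[0,1]$. Put the remaining mass $1-F(k)$ at $\infty$, and let $H_k$ be the distribution function of the resulting propagation time. Define
$$F(t)=\chi(H_k(t)),\qquad k<t\le k+1 .$$

The function $H_k$ is absolutely continuous. Indeed, each of the finitely many path sums lies in a given Lebesgue-null subset of $[0,\infty)$ with probability zero. Since $H_k$ is also monotone, $\chi\circ H_k$ is nondecreasing and absolutely continuous.

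The pieces agree at $k$. For $k=2$, we have $\chi(H_2(2))=\chi(0)=\eta$. For $k\ge3$, property $(\ast)$ gives $H_k(k)=H_{k-1}(k)$. So the construction continues indefinitely.

Let $s=\lim_{t\to\infty}F(t)\ge\eta$, and place mass $1-s$ at $\infty$. By $(\ast)$, we have $F_{u,v}(t)=\psi(F(t))$ for $t>2$. Both sides vanish for $t\le2$. Letting $t\to\infty$ gives
$$h(s)=\mathbb P(X<\infty)=\psi(s).$$
Since $\psi<h$ on $(0,1)$, this forces $s=1$. Thus $F$ is a probability law on $[0,\infty)$ with a density.

Finally, suppose that the support of $F$ had a finite maximum $b$. The support of $X$ would then have maximum $db>b$. This contradicts $F_{u,v}(b)=\psi(1)=1$.

**(c)** Since $\lambda$ is monotone, $\gamma_1=\max_p(p-\underline h(p))$. This is at least $\gamma$ because $\underline h\le h$. It is at most $\gamma$ because $p\mapsto p-\gamma$ is a convex minorant of $h$. Hence $\gamma_1=\gamma$. In view of (a), it remains to bound the last infimum above by $\gamma_N$.

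Let $\psi_\eta$ be the distribution function of $\eta+(1-\eta)W$, that is,
$$\psi_\eta(p)=\underline h\Big(\frac{(p-\eta)_+}{1-\eta}\Big).$$
On $(0,1)$ we have $\psi_\eta<\underline h\le h$. The inverse of $\psi_\eta$ on $[\eta,1]$ is concave and continuous, hence absolutely continuous. So (b) provides a law $F$ with $F_{u,v}=\psi_\eta\circ F$.

The quantile function of $F$ sends $U$ to $F$ and $\psi_\eta$ to $F_{u,v}$. Applying a map cannot increase total variation distance, so
$$d_{\rm TV}\big(F_{u,v}^{\otimes N},F^{\otimes N}\big)\le d_{\rm TV}\big(\psi_\eta^{\otimes N},U^{\otimes N}\big)\le\gamma_N+N\,d_{\rm TV}(\psi_\eta,\underline h).$$
The last term tends to zero with $\eta$, because $W$ has a density.

To obtain a regular law, approximate $F$ in total variation by a law with a positive density on $(0,\infty)$ and a finite mean. By coupling the delays, a change of $\epsilon$ in $F$ changes $F_{u,v}$ by at most $|E|\epsilon$. ∎

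## Appendix B. Proofs of Results in Section III-B

There are at most $\Delta^{j-1}$ paths of length $j$, since a path is determined by its successive interior vertices.

*Proof of Proposition 1.* If $d\le k$, a shortest path shows that $F_{u,v}\ge F^{*d}\ge F^{*k}$ everywhere.

Suppose that $d>k$. We use Finner's inequality [13]: if $A_1,\dots,A_j$ are events defined by independent variables, and each variable is used in exactly $k$ events, then $\mathbb P(\bigcap_iA_i)\le\prod_i\mathbb P(A_i)^{1/k}$.

Arrange $j>k$ delays cyclically. If their sum is at most $t$, so is each of the $j$ sums of $k$ consecutive delays. Hence $F^{*j}(t)\le p^j$, where $p=\theta^{1/k}=1/(4\Delta^k)$. A union bound gives
$$F_{u,v}(t)\le\sum_{j>k}\Delta^{j-1}p^j=\theta\,\frac{\Delta^kp}{1-\Delta p}\le\frac\theta3 .$$
The formula for $d$ follows from the two cases. ∎

*Proof of Corollary 1.* **(a)** For $0\le x<1$, the union bound gives
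$$\Delta\,h(x/\Delta)\le\sum_{j\ge2}x^j=\frac{x^2}{1-x}.\tag{2}$$
The maximum of $x-x^2/(1-x)$ is $3-2\sqrt2$, attained at $x=1-1/\sqrt2$. This proves the lower bound.

Now take $K_{\Delta+1}$ minus $uv$. Fix $J$ and $x<1$, and let $Z$ count the open paths of length at most $J$ when $p=x/\Delta$. Then $\Delta\,\mathbb EZ\to\sum_{j=2}^Jx^j$.

The union of two distinct paths is connected and contains a cycle. If it has $i$ vertices besides $u,v$, it therefore has at least $i+2$ edges. There are $O_J(\Delta^i)$ such pairs, so $\mathbb E\binom Z2=O_J(\Delta^{-2})$.

Combine $h(p)\ge\mathbb EZ-\mathbb E\binom Z2$ with (2), and let $\Delta\to\infty$ and then $J\to\infty$. This yields $\Delta h(x/\Delta)\to x^2/(1-x)$. The convergence is uniform on $[0,0.6]$, since the functions are monotone and the limit is continuous. At $x=0.6$ the limit is $0.9$, so $p_c<0.6/\Delta$ for large $\Delta$. As $p-h(p)\le0$ above $p_c$, we conclude that $\Delta\gamma\to3-2\sqrt2$.

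**(b)** Take $k=1$ in Proposition 1, so that $\theta=1/(4\Delta)$. Declare an edge if at least $2N\theta/3$ of the $N$ observations are at most $t$. Chernoff's bounds show that each error probability is at most $e^{-N\theta/18}=e^{-N/(72\Delta)}$.

For the converse, compare $K_{\Delta+1}$ minus $uv$ with a tree on the same vertices that contains $uv$. Since $3-2\sqrt2<1/5$, part (a) and Theorem 1(c) give, for large $\Delta$, a regular $F$ with $1-d_{\rm TV}(F_{u,v},F)\ge e^{-1/(5\Delta)}$. Couple the observations independently and optimally. They all coincide with probability at least $e^{-N/(5\Delta)}$, so any test has $2\epsilon\ge e^{-N/(5\Delta)}$. ∎

## Appendix C. Proof of Theorem 2

Let $a$ be the minimum of the support of $F$. The support of $X$ has minimum $da$. Hence, if $d\ge2$ and $F_{u,v}=F$, then $a=0$.

**(a)** Write $X=\min(\tau_{uv},Y)$, where $Y$ is the propagation time without the edge $uv$. Since $X\le\tau_{uv}$, their laws agree exactly when $\tau_{uv}\le Y$ almost surely. The variable $Y$ is independent of $\tau_{uv}$, and its support has minimum $\ell a$. So the condition is $\tau_{uv}\le\ell a$ almost surely.

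**(b)** If $F_{u,v}=F$, then (1) and $h(p)<p$ on $(0,1)$ force $F$ to take only the values $0$ and $1$. It is thus a point mass, necessarily at $a=0$, which was excluded.

**(c)** *Existence.* We construct positive masses $q_0,q_1,\dots$, starting from $q_0=p_c$. Suppose that $q_0,\dots,q_{k-1}$ have been chosen with $r=1-\sum_{j<k}q_j>0$. For $0\le x\le r$, put
$$\mu_{k,x}=\sum_{j<k}q_j\delta_j+x\delta_k+(r-x)\delta_\infty .$$
Our induction hypothesis is that under these delay laws, $\mathbb P(X=j)=q_j$ for $j<k$. These probabilities do not depend on $x$. The hypothesis holds for $k=1$ because $h(p_c)=p_c$. Define
$$\Psi_k(x)=\mathbb P_{\mu_{k,x}}(X=k)=\mathbb P_{\mu_{k,x}}(X\le k)-(1-r).$$

Condition on the set $B$ of edges with delay at least $k$, and on the delays outside $B$. The law of these data does not depend on $x$. If a path avoiding $B$ has total delay at most $k$, then $X\le k$. Otherwise, let $Z$ count the edges of $B$ that form a path together with edges of zero delay. The conditional probability of $X\le k$ is then $1-(1-x/r)^Z$. It follows that $\Psi_k$ is a concave polynomial on $[0,r]$.

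We examine its endpoints.

- We have $\Psi_k(r)<r$, because $X=dk>k$ when all delays equal $k$.
- For $k=1$, we have $\Psi_1(0)=0$. When no path has zero delay, $Z$ counts the closed pivotal edges for the percolation of zero delays. The Margulis–Russo formula, which expresses $h'$ as the expected number of pivotal edges, gives $\Psi_1'(0)=h'(p_c)>1$.
- For $k\ge2$, we have $\Psi_k(0)>0$. To see this, give one path the delays $1,k-1,0,\dots,0$, and give all other edges delay $\infty$.

In each case $\Psi_k(x)-x$ is concave, positive for small $x>0$, and negative at $r$. It therefore has exactly one zero $q_k$ in $(0,r]$. Moreover, $q_k<r$ and
$$\Psi_k(x)>x\quad\text{for }0<x<q_k.\tag{3}$$
This completes the induction.

Let $s=\sum_kq_k$ and $\nu=\sum_kq_k\delta_k+(1-s)\delta_\infty$. Under $\nu$, we have $\mathbb P(X=k)=q_k$ for every $k$. Summing gives $h(s)=s$. Since $s>p_c$, we obtain $s=1$. Thus $\nu$ is a solution, and so are its rescalings.

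*Moments.* Take two edge-disjoint paths of length at most $L$, and put $b(t)=L^2\nu((t,\infty))$. If $X>Lt$, each of the two paths has an edge of delay greater than $t$. Since $X\sim\nu$, this gives $b(Lt)\le b(t)^2$. Choose $t_0>0$ with $b(t_0)\le1/2$. Then $b(L^jt_0)\le2^{-2^j}$, so all moments are finite.

*Uniqueness.* Suppose that $F_{u,v}=F$. We have $F(0)=\mathbb P(X=0)=h(F(0))$, so $F(0)\in\{0,p_c\}$. If $F(0)=0$, then $a=0$ implies that $F$ takes a value in $(0,p_c)$. This contradicts (1). Hence $F(0)=p_c$.

Fix $t>0$ and put $x=F(t)-p_c$. Replace delays in $(0,t]$ by $1$, and larger delays by $\infty$. If the new propagation time is at most $1$, the original one is at most $t$. Therefore $x\ge\Psi_1(x)$, and (3) shows that $x=0$ or $x\ge q_1$. By right-continuity, $F$ has no mass on some interval $(0,c)$ and has an atom at $c$. Rescale so that $c=1$.

Suppose inductively that $F$ agrees with $\nu$ on $[0,k)$; we have shown this for $k=1$. Fix $t\in[k,k+1)$ and put $x=\mathbb P(k\le\tau\le t)$. Replace delays in $[k,t]$ by $k$, and larger delays by $\infty$. The new delay law is $\mu_{k,x}$.

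A path has original delay at most $t$ exactly when its new delay is at most $k$. Indeed, either condition requires that the path use only integer delays below $k$, with sum at most $k$, or that it use one delay in $[k,t]$ and otherwise only zeros.

The equality $F_{u,v}(t)=F(t)$ thus reads $\Psi_k(x)=x$. The value $x=0$ is impossible: for $k=1$ because of the atom at $1$, and for $k\ge2$ because $\Psi_k(0)>0$. So $x=q_k$ for every $t\in[k,k+1)$, and $F$ agrees with $\nu$ on $[0,k+1)$. By induction, $F=\nu$. ∎

## Appendix D. Proofs of Results in Section V

*Proof of Theorem 3.* **(a)** If an edge $e$ lies on every path, then $X\ge\tau_e$. Equal finite means then give $X=\tau_e$ almost surely.

Otherwise, take two edge-disjoint paths of length at most $L$. Then $X$ is stochastically at most $\min(S,S')$, where $S$ and $S'$ are independent sums of $L$ delays. Write $m_k=\mathbb E\tau^k$. For $k\ge2$, put $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$. Then
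$$m_k=\mathbb EX^k\le\mathbb ES^i\;\mathbb ES^j.\tag{4}$$
Since $m_1<\infty$, induction shows that every $m_k$ is finite.

Choose $k_0\ge2$ such that $(k+1)^{2L}\le\binom{k}{\lfloor k/2\rfloor}$ for all $k\ge k_0$. Choose $A$ with $m_k\le k!A^k$ for $k<k_0$. Suppose that this bound holds at all indices below some $k\ge k_0$. The multinomial expansion gives $\mathbb ES^n\le(n+1)^Ln!A^n$ for $n<k$. By (4),
$$m_k\le(k+1)^{2L}\,i!\,j!\,A^k\le k!A^k .$$
So the bound holds for all $k$. The moment generating function of $F$ is therefore finite near zero, and $F$ is determined by its moments. Hence $F_{u,v}=F$. The last assertion follows from Theorem 2.

**(b)** For an adjacent pair $X\le\tau_{uv}$, and for a bridged pair $X\ge\tau_e$ for some edge $e$. Equal means would give equal laws, contrary to Theorem 2.

**(c)** For a delay law $\mu$ with all moments finite, define
$$R(\mu)=\big(\mathbb E_\mu X^j-\mathbb E_\mu\tau^j\big)_{j=1}^K\in\mathbb R^K .$$
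Theorem 2(c) gives $R(\nu)=0$. The derivative of $R$ at $\nu$ in the direction $\delta_k-\delta_0$ is $w_k-w_0$, where
$$w_k=\Big(\sum_{e\in E}\mathbb E_\nu[X^j\mid\tau_e=k]-k^j\Big)_{j=1}^K .$$

We claim that the vectors $w_k-w_0$ span $\mathbb R^K$. If not, there is a nonzero polynomial $Q(t)=\sum_{j=1}^Kc_jt^j$ such that
$$\sum_{e\in E}\mathbb E_\nu[Q(X)\mid\tau_e=k]-Q(k)$$
is independent of $k$. For each $e$, the variable $X$ is bounded by the delay of a path avoiding $e$, and that delay has finite moments. The sum is thus bounded in $k$, whereas $|Q(k)|\to\infty$. This contradiction proves the claim.

Choose $k_1,\dots,k_K$ giving a basis, and set
$$\nu_z=\nu+\sum_{i=1}^Kz_i(\delta_{k_i}-\delta_0).$$
For small $z$, this is a probability law with positive mass at zero. Let $\nu_{z,\epsilon}$ be its convolution with the exponential law of mean $\epsilon$, and put $\nu_{z,0}=\nu_z$.

The function $R(\nu_{z,\epsilon})$ is a polynomial in $z$. By dominated convergence, its coefficients are continuous in $\epsilon\ge0$. At $(z,\epsilon)=(0,0)$ it vanishes and has an invertible derivative in $z$. The implicit function theorem with a continuous parameter gives, for all small $\epsilon>0$, a small $z$ with $R(\nu_{z,\epsilon})=0$. This law has a positive density on $(0,\infty)$ and finite moments of all orders. ∎

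*Proof of Proposition 2.* Suppose that both the mean and the variance agree. By Theorem 3(b), the pair is doubly connected.

*Cases (i) and (ii).* Put $a=0$ in case (ii), and define
$$\sigma^2(D)=\operatorname{Var}\min(\tau,D),\qquad M(D)=\mathbb E[\tau\mathbf 1_{\tau<D}],\qquad c=\frac{\operatorname{Var}\tau}{\mathbb E\tau}.$$
Both functions vanish for $D\le a$. We claim that $\sigma^2(D)<cM(D)$ for $a<D<\infty$.

In case (i), let $f$ be the density. Differentiation gives, almost everywhere on $(a,\infty)$,
$$\frac{(\sigma^2)'(D)}{M'(D)}=2\,\frac{1-F(D)}{f(D)}\cdot\frac1D\int_0^DF(t)\,dt .$$
The right side is strictly increasing. Hence $\sigma^2/M$ increases strictly to its limit $c$.

In case (ii), $c$ is the scale parameter. The Poincaré inequality for the gamma law [14] states that $\operatorname{Var}g(\tau)\le c\,\mathbb E[\tau g'(\tau)^2]$, with equality only for affine $g$. Applying it to $g(t)=\min(t,D)$ proves the claim.

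For each edge $e$, we can write $X=A_e+\min(\tau_e,D_e)$, where $A_e$ and $D_e\ge0$ depend only on the other delays. Here $D_e<\infty$, because some path avoids $e$. Almost surely the optimal path is unique, and it contains $e$ exactly when $\tau_e<D_e$. Therefore
$$\mathbb EX=\sum_e\mathbb EM(D_e).$$
As $\mathbb EX>0$, some $D_e$ exceeds $a$ with positive probability. The Efron–Stein inequality now gives
$$\operatorname{Var}X\le\sum_e\mathbb E\sigma^2(D_e)<c\,\mathbb EX=\operatorname{Var}\tau,$$
a contradiction.

*Case (iii).* After rescaling, $\tau_e=\xi_e^{1/\beta}$, where the $\xi_e$ are independent standard exponentials. We use the inequality of Block and Savits [11]: for continuous, nonnegative, coordinatewise nondecreasing $g$ and $0<\alpha\le1$,
$$\mathbb Eg(\xi)\le\big(\mathbb E[g(\xi/\alpha)^\alpha]\big)^{1/\alpha}.$$

The variable $Y=X^\beta$ is a continuous nondecreasing function of $\xi$, homogeneous of degree one. Approximating the indicator of $\{Y>t\}$ from below gives $\mathbb P(Y>t)^\alpha\le\mathbb P(Y>\alpha t)$. Thus $-t^{-1}\log\mathbb P(Y>t)$ is nondecreasing. It follows that, for some $t_0\in[0,\infty]$, we have $F_{u,v}\le F$ below $t_0$ and $F_{u,v}\ge F$ above $t_0$.

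The two laws differ by Theorem 2 and have equal means, so $0<t_0<\infty$. Consequently,
$$\int_0^\infty(t-t_0)\big(F_{u,v}(t)-F(t)\big)\,dt>0 .$$
Equality of the first two moments makes this integral zero, a contradiction. ∎
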